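# Optimal Exponents for First Passage Times of Counting Observables in Two-Scale Quantum Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail bound of Bakewell-Smith, Girotti, Guţă and Garrahan for first passage times (FPTs) of counting observables is controlled by the longest mean waiting time $\beta$. For classical chains they estimate $\beta$ through the ratio of the extreme rates, raised to a power no larger than the number of states. We find the corresponding power for quantum processes. For an irreducible generator $\mathcal L^{(0)}+\eta\mathcal L^{(1)}$ on $d\ge2$ levels, with both terms fixed Lindbladians and $\eta\to0$, we prove that: (i) $\beta=O(\eta^{-(d^2-d+1)})$ for every counting observable; (ii) this exponent is attained in every dimension, both by $\beta$ and by the true decay time of the FPT tail; (iii) for reset processes, the optimal exponent of the asymptotic relative variance is $d(d-1)$; and (iv) exponents of order $d^2$ already occur for explicit models on trees with hopping amplitudes $1$ and $\eta$. The main step is the construction of real symmetric pencils with an eigenvector whose overlap with a fixed vector vanishes to order exactly $d(d-1)/2$.

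## 1 Introduction and Summary of Results

A continuously monitored system can alternate between periods of frequent emissions and long dark periods. The dark periods dominate the large fluctuations of the time $T_{\mathfrak A}(k)$ needed to record $k$ jumps from a chosen set $\mathfrak A$. Any upper bound on these fluctuations must therefore control how long the system can stay dark.

Uncertainty relations bound fluctuations from below [2], and their inverse versions bound them from above [3–6]. Bakewell-Smith, Girotti, Guţă and Garrahan [1] obtained upper bounds for FPTs. In particular, for irreducible classical and quantum processes and $t>\beta$ they showed that
$$
\mathbb P\left(\frac{T_{\mathfrak A}(k)}k\ge t\right)\le \exp\left(-k\Big(\frac t\beta-1-\log\frac t\beta\Big)\right),\qquad \beta:=\max_\rho\mathbb E_\rho[T_{\mathfrak A}(1)].\tag{1}
$$
For a classical chain on $d$ states, their Corollary 7 makes this explicit:
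$$
\beta\le \frac{\tilde k}{R_{\min}}\left(\frac{R_{\max}}{w_{\min}}\right)^{\tilde k}.\tag{2}
$$
Here $R_{\min},R_{\max}$ are the extreme escape rates and $w_{\min}$ is the smallest nonzero transition rate. The *minimax jump distance* $\tilde k\le d$ is the number of jumps needed to produce a count from the worst initial state. No quantum counterpart of (2) is given in [1], and its conclusions ask for estimates of the spectral gap in terms of similarly simple quantities.

We determine how good such estimates can be when the generator has two scales, $\mathcal L=\mathcal L^{(0)}+\eta\mathcal L^{(1)}$ with $\eta\ll1$. Weak perturbations are a standard source of metastability [7], and the six-state example of [1] has this form. Classically, Cramer's rule gives $\beta=O(\eta^{-d})$. In a quantum system a weak coherent coupling costs a factor $\eta^2$ in probability, so a chain of $d-1$ weak couplings ending in a weak detector suggests the exponent $2d-1$. The true answer is quadratic in $d$. Our results are as follows.

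(i) For every irreducible two-scale family and every counting observable (Theorem 2),
$$\beta=O\big(\eta^{-1-(\tilde k-1)(2d-\tilde k)}\big)=O\big(\eta^{-(d^2-d+1)}\big),$$
where $\tilde k\le d$ is a quantum version of the minimax jump distance. The constant depends on the family.

(ii) For every $d\ge2$ the exponent $d^2-d+1$ is attained by a process with a single rank-one jump operator (Theorems 3 and 4). Its FPT tail really decays on this time scale, so no refinement of (1) can lower the exponent.

(iii) For two-scale reset processes the asymptotic relative variance of the FPT is $O(\eta^{-d(d-1)})$. This is attained by a process whose mean time per count equals $d$ for all $\eta>0$ (Theorem 4 and Corollary 5). The absolute spectral gap used in [1] can close at exactly the order $\eta^{d(d-1)}$ (Corollary 6).

(iv) Explicit models on trees have exponent at least $\tilde kd/18$, so the order $\tilde kd$ in (i) is correct (Theorem 7). They include models with $\beta=e^{\Omega(d^2)}$ at the fixed value $\eta=1/3$.

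The closest earlier work concerns monitored quantum recurrence. There the mean return time is quantised, and the variance diverges when an energy eigenvector becomes orthogonal to the detected state [8–10]. We use this mechanism, and determine how fast the overlap can vanish. In photonics, lifetimes are lengthened by merging several bound states in the continuum [11, 12]. Theorem 3 can be read as merging the largest possible number of dark states. Quadratic exponents are also known for eigenvalue gaps of non-symmetric integer matrices [13], whereas our Hamiltonians must be self-adjoint. We know of no earlier example in which the exponent of $\beta$ grows faster than linearly in $d$.

Subsection 2.1 fixes notation, Subsection 2.2 states the general results, and Subsection 2.3 gives examples. Section 3 concludes, and the proofs are in the Appendices.

## 2 Optimal Exponents for FPTs of Quantum Counting Processes

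### 2.1 Preliminaries and Notation

Let $d\ge2$ and let $I$ be a finite set of emission channels. In the Heisenberg picture the generator on $M_d(\mathbb C)$ is
$$
\mathcal L(x)=\mathcal L_0(x)+\sum_{i\in I}L_i^*xL_i,\qquad \mathcal L_0(x)=G^*x+xG,\qquad G=-iH-\frac12\sum_{i\in I}L_i^*L_i .
$$
It is *irreducible* if $G$ and the $L_i$ have no nontrivial common invariant subspace. Equivalently, it has a unique stationary state $\hat\sigma$ and this state is faithful [14]. It describes a *reset process* if every $L_i$ has rank one.

**Hypothesis 1 (Irreducible Two-Scale Family).** For $\eta\in(0,1]$,
$$H=H_0+\eta H_1,\qquad L_i=\sqrt{w_i}\,V_i,$$
where $H_0,H_1$ are fixed self-adjoint matrices, the $V_i\neq0$ are fixed, and each channel is either fast ($w_i=1$) or slow ($w_i=\eta$). The generator is irreducible for all sufficiently small $\eta>0$.

Positive constants $c,C$ may depend on the family but not on $\eta$. We write $f\asymp g$ if $cg\le f\le Cg$ for all sufficiently small $\eta>0$.

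For nonempty $\mathfrak A\subseteq I$, let $T_{\mathfrak A}(k)$ be the time of the $k$-th jump with label in $\mathfrak A$. Set
$$
\mathcal J_{\mathfrak A}(x)=\sum_{i\in\mathfrak A}L_i^*xL_i,\qquad \mathcal L_\infty=\mathcal L-\mathcal J_{\mathfrak A},\qquad K=\mathcal J_{\mathfrak A}(\mathbf 1),\qquad w_{\mathfrak A}=\min_{i\in\mathfrak A}w_i .
$$
Then $\mathbb P_\rho(T_{\mathfrak A}(1)>t)=\operatorname{tr}(\rho\, e^{t\mathcal L_\infty}(\mathbf 1))$. We recall from [1, Sec. 3] that, for irreducible $\mathcal L$:

- the tail decay rate $\overline\lambda:=-\max\Re\,\mathrm{Sp}(\mathcal L_\infty)$ is positive;
- $\beta=\|\mathcal L_\infty^{-1}(\mathbf 1)\|_\infty=\|\mathcal L_\infty^{-1}\|_{\infty\to\infty}$;
- the channel $\Psi=-\mathcal L_\infty^{-1}\mathcal J_{\mathfrak A}$ has a unique invariant state $\varsigma$, and the mean time per count is $\langle t_{\mathfrak A}\rangle=\mathbb E_\varsigma[T_{\mathfrak A}(1)]$.

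To extend the minimax jump distance, call $G$ and the $L_i$ with $i\notin\mathfrak A$ *letters*, and call a product of letters a *word*. Let $\mathcal W_j(\eta)$ be the span of the rows of all matrices $V_iX$, where $i\in\mathfrak A$ and $X$ is a word of length at most $j$, the empty word included. Define
$$
\tilde k:=1+\min\{j\ge0:\ \dim\mathcal W_j(\eta)=d\ \text{ for some }\eta\in(0,1]\}.
$$
For a classical chain, embedded with $H=0$ and $L_{xy}=\sqrt{w_{xy}}\,|y\rangle\langle x|$, this is the $\tilde k$ of (2). For total counts, $\tilde k-1$ is the hypocoercivity index of $-G$ at generic $\eta$ [15].

Our lower bounds rest on a non-perturbative form of the link between small overlaps and long lifetimes found in [9, 10].

**Lemma 1.** *Let $\mathcal L$ be irreducible and $\mathfrak A=I$. For every unit eigenvector $v$ of $H$,*
$$\beta^{-1}\le\overline\lambda\le d\,\langle v,Kv\rangle .$$
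*Moreover, there is a pure state $\rho$ such that $\mathbb P_\rho(T_I(k)\ge kt)\ge e^{-k\overline\lambda t}$ for all $k\geq1$ and $t>0$.*

The proof is in Appendix C.

### 2.2 Results on Two-Scale Processes

#### 2.2.1 Upper Bound for General Counting Observables

**Theorem 2 (Upper Bound on $\beta$).** *Assume Hypothesis 1 and let $\mathfrak A\subseteq I$ be nonempty. Then $\tilde k\le d$ and, for all sufficiently small $\eta$,*
$$
\beta\le C\,w_{\mathfrak A}^{-1}\,\eta^{-(\tilde k-1)(2d-\tilde k)}\le C\,w_{\mathfrak A}^{-1}\,\eta^{-d(d-1)}\le C\,\eta^{-(d^2-d+1)} .
$$

The proof is in Appendix A. Any of these expressions can replace $\beta$ in (1), for $t$ larger than that expression.

Unlike in (2), the constant cannot depend only on $d$ and on the extreme magnitudes of the nonzero matrix elements. Take $H=|0\rangle\langle1|+|1\rangle\langle0|$ and $L=|\xi\rangle\langle\xi|$, and let $\xi$ approach $(1,1)/\sqrt2$. All nonzero entries stay of order one, but $\beta\to\infty$ by Lemma 1. This is why we study the exponent within a fixed family.

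#### 2.2.2 Maximally Dark Eigenvectors

A vector $\xi$ is cyclic for $H=H_0+\eta H_1$ exactly when
$$\Delta(\eta):=\det[\xi,H\xi,\dots,H^{d-1}\xi]$$
is nonzero. This polynomial has degree at most $N_d:=d(d-1)/2$. Its real zeros are the parameters at which $H$ has an eigenvector orthogonal to $\xi$. The next result places all $N_d$ zeros at one point and on one eigenvector.

**Theorem 3 (Maximally Dark Eigenvector).** *For every $d\ge2$ there are real symmetric $d\times d$ matrices $H_0,H_1$ and a real unit vector $\xi$ such that $\Delta(\eta)=\kappa\eta^{N_d}$ with $\kappa\ne0$, and $H_0+\eta H_1$ has a unit eigenvector $v(\eta)$ with*
$$|\langle\xi,v(\eta)\rangle|\asymp\eta^{d(d-1)/2}.$$

The proof, in Appendix B, is an induction on the dimension. A far-detuned level added to an $n$-level system acts as a rank-one perturbation proportional to $1/\eta$, and creates $n$ new zeros of $\Delta$. Its couplings supply enough parameters to merge these with the $N_n$ old zeros. Introducing one small scale at a time is in the spirit of the construction of Eremenko and Gabrielov for the Wronski map [16].

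#### 2.2.3 Lower Bounds on Tails and Variances

**Theorem 4 (Optimality of the Exponent).** *Take $H_0,H_1,\xi$ from Theorem 3 and the single jump operator $L=\sqrt w\,|\xi\rangle\langle\xi|$, where $w=1$ or $w=\eta$. The generator is irreducible for every $\eta>0$, and for all sufficiently small $\eta$ the following hold.*

1. *$\beta\asymp1/\overline\lambda\asymp w^{-1}\eta^{-d(d-1)}$. In particular, $\beta\asymp\eta^{-(d^2-d+1)}$ when $w=\eta$.*
2. *$\langle t_I\rangle=d/w$ and, uniformly in $k\geq1$,*
$$\frac{\operatorname{var}_\varsigma(T_I(k))}{k\langle t_I\rangle^2}\asymp\eta^{-d(d-1)}.$$
3. *There is a state $\rho$, depending on $\eta$, such that for all $k\geq1$ and $t>0$,*
$$\mathbb P_\rho\left(\frac{T_I(k)}k\ge t\right)\ge\exp\big(-Ckt\,w\,\eta^{d(d-1)}\big).$$
*Under $\mathbb P_\varsigma$, the large deviation rate function of $T_I(k)/k$ at $\langle t_I\rangle+\gamma$ is at most $C\gamma w\eta^{d(d-1)}$, for all $\gamma\ge0$.*

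Define the asymptotic relative variance by
$$F_{\mathfrak A}:=\lim_{k\to\infty}\frac{\operatorname{var}_\varsigma(T_{\mathfrak A}(k))}{k\langle t_{\mathfrak A}\rangle^2}.$$

**Corollary 5 (Optimal Exponent for the Relative Variance).** *Under Hypothesis 1, every counting observable of a reset process satisfies $F_{\mathfrak A}=O(\eta^{-d(d-1)})$, and this exponent is attained for every $d\ge2$. For arbitrary jump operators, $F_{\mathfrak A}=O(\eta^{-(d^2-1)})$.*

The two-sided bound of [1, Theorem 11] assumes that the channel $\Phi=-\mathcal L_0^{-1}\mathcal J_I$ is irreducible. It involves the absolute spectral gap $\varepsilon$ of $\Phi$ and the norm $c_q$ of $\mathcal L_0^{-1}$, both taken in the KMS inner product of the invariant state of $\Phi$. The same pencil limits any estimate of $\varepsilon$ in terms of the couplings.

**Corollary 6 (Closing of the Absolute Spectral Gap).** *Take $H_0,H_1,\xi$ from Theorem 3, $L_1=|\xi\rangle\langle\xi|$ and $L_2=\mathbf 1-L_1$. Then $\Phi$ is irreducible with invariant state $\mathbf 1/d$, $c_q=1$, and $\varepsilon\asymp\eta^{d(d-1)}$.*

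Theorem 4 and both corollaries are proved in Appendix C.

### 2.3 Examples

#### 2.3.1 A Three-Level System

Let
$$
H=\begin{pmatrix}0&\eta&\eta\\ \eta&1&1\\ \eta&1&0\end{pmatrix},\qquad \xi=\begin{pmatrix}0\\0\\1\end{pmatrix}.
$$
Then $H\xi=(\eta,1,0)^T$ and $H^2\xi=(\eta,1+\eta^2,1+\eta^2)^T$, so $\Delta(\eta)=\eta^3$. The eigenvalue near zero has an eigenvector proportional to $(1,-\eta,\eta^3)^T+O(\eta^5)$. Thus the conclusions of Theorem 3 hold, and $L=\sqrt\eta\,|\xi\rangle\langle\xi|$ gives $\beta\asymp\eta^{-7}$. The classical limit for three states is $\eta^{-3}$, and the chain heuristic of Section 1 predicts $\eta^{-5}$.

#### 2.3.2 Hopping on a Tree

The pencils of Theorem 3 come from the implicit function theorem and are finely tuned. The following models need no tuning. They combine the edge mode of a Su–Schrieffer–Heeger chain [17], whose energy $E$ is exponentially small, with side-coupled sites producing Fano antiresonances [18]. Each such site attenuates the mode by a further factor of order $E$. Raising an exponentially small root to a high power is also the idea behind the Mignotte polynomials used in [13].

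Fix integers $n,m\ge1$. Take a path with sites $1,\dots,2nm$, in which the edges $\{2j-1,2j\}$ have weight $\eta$ and the others have weight $1$. Call site $1$ and the sites $2nj,\,2nj+1$ with $1\le j<m$ *roots*. To each root $f_0$ attach a *comb*, consisting of new sites $f_1,\dots,f_n,g_1,\dots,g_n$ and edges $\{f_{j-1},f_j\}$, $\{f_j,g_j\}$ of weight $1$.

The result is a tree of maximum degree at most three with $d=2n(3m-1)$ sites. Let $H$ be its weighted adjacency matrix. Give each comb the jump operator $|f_n\rangle\langle f_n|$, and count all jumps.

**Theorem 7 (Explicit Models).** *For $0<\eta\le1/3$ this process is irreducible, $3n\le\tilde k\le6n$, and*
$$
\beta\ge\frac1{\overline\lambda}\ge\frac{\eta^{-2mn^2}}{4^n\,d},\qquad\text{where }\ 2mn^2\ge\frac{\tilde kd}{18}.
$$
*For $m=1$ there is a single detector, and $\beta\ge d^{-1}2^{-d/2}\eta^{-d^2/8}$.*

The proof is in Appendix D. With $n=1$ and $m\to\infty$, the exponent is unbounded although $\tilde k\le6$. So no function of $\tilde k$ alone can serve as the exponent in a quantum version of (2).

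## 3 Conclusions

For irreducible two-scale dynamics on $d$ levels, the worst-case exponent of the longest mean waiting time is exactly $d^2-d+1$, against at most $d$ for classical chains. The true tails attain this exponent, so it constrains every FPT tail bound written in terms of the separation of scales.

Two finer questions are not settled here. For jump operators of arbitrary rank, we have only placed the optimal exponent of the relative variance between $d^2-d$ and $d^2-1$. For prescribed $\tilde k<d$, the trees match Theorem 2 only up to a constant factor in the exponent.

## Appendix A. Proof of Theorem 2

**Step 1: from the semigroup to words.** Let $\mathcal N=\int_0^{1/2}e^{t\mathcal L_0}dt$. We claim that there is $c_0\in(0,1]$, independent of $\eta$, such that
$$\mathcal N(x)\ge c_0(x+G^*xG)\qquad\text{for all }x\ge0.\tag{A1}$$
By linearity it suffices to treat $x=|a\rangle\langle a|$. Evaluated on a vector $b$, the inequality reads
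$$\int_0^{1/2}|f(t)|^2dt\ge c_0\big(|f(0)|^2+|f'(0)|^2\big),\qquad f(t)=\langle a,e^{tG}b\rangle.$$
By Cayley–Hamilton, $f$ solves a monic linear differential equation of order $d$, whose coefficients stay in a compact set for $\eta\in(0,1]$. For each such equation, the integral is a positive definite quadratic form in $(f(0),\dots,f^{(d-1)}(0))$. The form depends continuously on the coefficients, so compactness gives (A1).

Let $\mathcal M=\int_0^1e^{t\mathcal L_\infty}dt$. All terms in the Dyson expansion for $\mathcal L_\infty=\mathcal L_0+\mathcal J_{I\setminus\mathfrak A}$ are positive maps. Keeping the first two and shrinking the domains of integration gives, for $x\geq0$,
$$
\mathcal M(x)\ge\mathcal N(x)+\mathcal N\mathcal J_{I\setminus\mathfrak A}\mathcal N(x)\ge c_0^2\Big(x+\sum_{X\text{ a letter}}X^*xX\Big).
$$
The density of a sum of $d$ independent uniform variables on $[0,1]$ is at most one. Since $\mathcal L_\infty(\mathbf 1)=-K$, it follows that
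$$
\mathbf 1-e^{d\mathcal L_\infty}(\mathbf 1)=\int_0^de^{t\mathcal L_\infty}(K)\,dt\ge\mathcal M^d(K)\ge c_0^{2d}\,w_{\mathfrak A}\sum_{i\in\mathfrak A}\sum_{X}(V_iX)^*V_iX,\tag{A2}
$$
where $X$ runs over the words of length at most $d$.

**Step 2: a minor of low degree.** If $\mathcal W_{j+1}(\eta)=\mathcal W_j(\eta)$, the sequence of spaces is constant from then on. The common kernel of the rows in $\mathcal W_j(\eta)$ is then a proper subspace, invariant under all letters and annihilated by the counted jump operators. When $\mathcal L$ is irreducible this kernel is zero. The dimensions therefore increase strictly until they reach $d$, which proves $\tilde k\le d$.

Choose $\eta_0$ with $\dim\mathcal W_{\tilde k-1}(\eta_0)=d$. Build a basis of rows by extending successively from $\mathcal W_0(\eta_0)$ to $\mathcal W_1(\eta_0)$, and so on. The $j$-th row comes from a word of length at most $\min(j-1,\tilde k-1)$.

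Let $M$ be the $d\times d$ matrix formed by these rows, regarded as a function of $z=\sqrt\eta$. Each letter is a polynomial in $z$ of degree at most two. Hence $\det M$ is a nonzero polynomial in $z$ of degree at most
$$\nu:=2\sum_{j=1}^d\min(j-1,\tilde k-1)=(\tilde k-1)(2d-\tilde k)\le d(d-1).$$
So $|\det M|\ge cz^\nu$ for small $z>0$. Since $\|M\|$ is bounded, $M^*M\ge c\,\eta^\nu\mathbf 1$.

**Step 3: conclusion.** The double sum in (A2) dominates $M^*M$. Thus $e^{d\mathcal L_\infty}(\mathbf 1)\le(1-q)\mathbf 1$ with $q=c\,w_{\mathfrak A}\eta^\nu$. The matrix $e^{t\mathcal L_\infty}(\mathbf 1)$ decreases in $t$, so
$$\beta=\Big\|\int_0^\infty e^{t\mathcal L_\infty}(\mathbf 1)\,dt\Big\|_\infty\le d\sum_{j\ge0}(1-q)^j=\frac dq.\qquad\square$$

## Appendix B. Proof of Theorem 3

All matrices and vectors in this appendix are real.

### B.1 Observability Matrices

For an $n\times n$ matrix $A$ and a row $r$, let $\mathcal O(A,r)$ be the matrix with rows $r,rA,\dots,rA^{n-1}$. We use three standard facts [19].

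**(O1)** For any column $b$, $\mathcal O(A+br,r)=U\mathcal O(A,r)$, where $U$ is lower triangular with unit diagonal. This follows by induction on the rows.

**(O2)** Let $\tilde A=\begin{pmatrix}A&*\\ r&*\end{pmatrix}$ have size $n+1$ and let $\tilde r=(0,\dots,0,1)$. Then
$$\det\mathcal O(\tilde A,\tilde r)=(-1)^n\det\mathcal O(A,r),\qquad \operatorname{rank}\mathcal O(\tilde A,\tilde r)=1+\operatorname{rank}\mathcal O(A,r).$$
Indeed, by (O1) we may set the last column of $\tilde A$ to zero. The rows are then $\tilde r,(r,0),\dots,(rA^{n-1},0)$.

**(O3)** If $A$ is symmetric, with eigenvalues $E_j$ and orthonormal eigenvectors $v_j$, the Vandermonde formula gives
$$\det\mathcal O(A,\xi^T)=\det[v_1,\dots,v_n]\,\prod_j\langle\xi,v_j\rangle\prod_{i<j}(E_j-E_i).$$
If the spectrum is simple, the rank equals the number of nonzero overlaps $\langle\xi,v_j\rangle$.

### B.2 The Inductive Statement

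To a triple $(H_0,H_1,\xi)$ of two symmetric $n\times n$ matrices and a vector, associate the polynomial $\Delta(\eta)=\det\mathcal O(H_0+\eta H_1,\xi^T)$. Call the triple *extremal* if:

- (a) $\Delta(\eta)=\kappa\eta^{N_n}$ with $\kappa\ne0$;
- (b) $H_0$ has simple spectrum and $\mathcal O(H_0,\xi^T)$ has rank $n-1$;
- (c) the map from triples to polynomials of degree at most $N_n$ has surjective differential at this triple.

An extremal triple in dimension $d$ proves Theorem 3, after normalising $\xi$. Indeed, by (b), all eigenvalue differences and all but one of the overlaps stay bounded away from zero as $\eta\to0$. By (O3) and (a), the remaining overlap has order exactly $\eta^{N_d}$.

For $n=2$ and $\xi=(0,1)^T$ we have $\Delta=-(H_0+\eta H_1)_{21}$. So $H_0=\operatorname{diag}(0,1)$ and $H_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ give an extremal triple.

### B.3 From Dimension $n$ to Dimension $n+1$

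Let $(H_0^\circ,H_1^\circ,\xi^\circ)$ be extremal in dimension $n\ge2$, and put $N=N_n\ge1$, so that $N_{n+1}=N+n$. Let $(E_j,v_j)$ be the eigenpairs of $H_0^\circ$. Number them so that $\xi_j:=\langle\xi^\circ,v_j\rangle$ vanishes for $j=1$ and is nonzero for $j\ge2$.

**Step 1: a rank-one perturbation.** For parameters $\theta=(H_0,H_1,\xi,u,\mu)$, with $u\in\mathbb R^n$ and $\mu\in\mathbb R$, define
$$
P_\theta(\eta,s)=\det\mathcal O\big(H_0+\eta H_1+s\,uu^T,\ (\xi+s\mu u)^T\big)=\sum_{i,j}P_{ij}(\theta)\,\eta^is^j .
$$
The degree in $\eta$ is at most $N$. We claim that the degree in $s$ is at most $n$, and at most $n-1$ if $\mu=0$.

To see this, fix $\eta$ and $u\ne0$ and let $s\to+\infty$. By interlacing, $n-1$ eigenvalues stay bounded and the last is $O(s)$. The Vandermonde factor in (O3) is therefore $O(s^{n-1})$. For a unit eigenvector $v$ with bounded eigenvalue, the eigenvalue equation shows that $s\langle u,v\rangle$ is bounded, and hence so is $\langle\xi+s\mu u,v\rangle$. Thus $P_\theta=O(s^{n-1}(1+|\mu|s))$, which proves the claim.

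For $-n\le l\le N$ and $\tau\in\mathbb R$, put
$$D_l(\theta,\tau)=\sum_{i-j=l}P_{ij}(\theta)\,\tau^{\min(i,j)}.$$
Then $D=(D_l)$ is a polynomial map into $\mathbb R^{N+n+1}$, and
$$
P_\theta(\eta,s)=\sum_{l=0}^ND_l\,\eta^l+\sum_{l=1}^nD_{-l}\,s^l\qquad\text{whenever }\eta s=\tau.\tag{B1}
$$

**Step 2: surjectivity.** Let $\theta^\circ=(H_0^\circ,H_1^\circ,\xi^\circ,v_1,0)$. At $\tau=0$, the $D_l$ with $l\ge0$ are the coefficients of $P_\theta(\eta,0)=\Delta(\eta)$. The others are the nonconstant coefficients of $P_\theta(0,s)$.

The vector $v_1$ is an eigenvector of $H_0^\circ+sv_1v_1^T$ orthogonal to $\xi^\circ$, so $P_{\theta^\circ}(0,s)=0$ for all $s$. Hence $D_N(\theta^\circ,0)=\kappa$, and all other components vanish.

We show that $\partial_\theta D$ is onto at $(\theta^\circ,0)$. Vary $\mu$ and $u=v_1+\sum_{j\ge2}y_jv_j$, and take $s$ with $E_1+s\notin\{E_2,\dots,E_n\}$. To first order in $(y,\mu)$, the eigenvector $v_1$ becomes
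$$v_1-s\sum_{j\ge2}\frac{y_jv_j}{E_j-E_1-s}.$$
By (O3), the first variation of $P_\theta(0,s)$ is a fixed nonzero multiple of
$$
s\Big(\mu-\sum_{j\ge2}\frac{y_j\xi_j}{E_j-E_1-s}\Big)\prod_{j\ge2}(E_j-E_1-s).
$$
The $E_j$ are distinct and $\xi_j\ne0$ for $j\ge2$. By partial fractions, these variations give every polynomial of degree at most $n$ that vanishes at $s=0$. They leave $\Delta$ unchanged. By (c), variations of $(H_0,H_1,\xi)$ change the coefficients of $\Delta$ arbitrarily. This proves surjectivity.

**Step 3: merging the zeros.** Fix $s_0>0$ with $E_1+s_0\notin\{E_2,\dots,E_n\}$. Expanding $\kappa\eta^N(1-s/s_0)^{N+n}$ on $\eta s=\tau$ in the form (B1) gives the coefficients
$$D^*_{N-j}(\tau)=\kappa\binom{N+n}{j}(-s_0)^{-j}\,\tau^{\min(N,j)},\qquad0\le j\le N+n.$$
Since $N\ge1$, we have $D^*(0)=D(\theta^\circ,0)$. The implicit function theorem gives solutions $\theta_\tau$ of $D(\theta_\tau,\tau)=D^*(\tau)$, with $\theta_\tau\to\theta^\circ$ as $\tau\to0$. For $\tau>0$ and $\eta_*:=\tau/s_0$, this equation says that
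$$
\eta^nP_{\theta_\tau}(\eta,\tau/\eta)=\kappa\,(\eta-\eta_*)^{N+n}.\tag{B2}
$$

Fix $\tau>0$ so small that the following hold at $\theta=\theta_\tau$.

- (α) The map $\theta\mapsto\eta^nP_\theta(\eta,\tau/\eta)$, into polynomials of degree at most $N+n$, has surjective differential. This holds by Step 2 and continuity, since the map is $D(\cdot,\tau)$ followed by a linear isomorphism.
- (β) The matrix $\hat H=H_0+\eta_*H_1+s_0uu^T$ has simple spectrum, and $\mathcal O(\hat H,(\xi+s_0\mu u)^T)$ has rank at least $n-1$. Both conditions are open, and they hold for the limiting pair $(H_0^\circ+s_0v_1v_1^T,\xi^\circ)$.

We also have $\mu\ne0$ at $\theta_\tau$. Indeed $P_{0n}=D_{-n}=D^*_{-n}(\tau)\ne0$, which Step 1 excludes when $\mu=0$.

**Step 4: adding a level.** For $\theta$ near $\theta_\tau$ and $\delta>0$, define a symmetric pencil and a vector in dimension $n+1$ by
$$
\tilde H(\eta)=\begin{pmatrix}H_0+\eta H_1&u/\delta\\ u^T/\delta&-\eta/(\tau\delta^2)\end{pmatrix},\qquad \tilde\xi=\begin{pmatrix}\xi\\ \mu/\delta\end{pmatrix}.
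$$
Let $S=\begin{pmatrix}\mathbf 1&0\\ \xi^T&\mu/\delta\end{pmatrix}$, so that $\tilde\xi^T=(0,\dots,0,1)S$. Direct multiplication gives
$$
S\tilde HS^{-1}=\begin{pmatrix}B&*\\ r_\delta/(\tau\delta^2)&*\end{pmatrix},
$$
where
$$B=H_0+\eta H_1-\mu^{-1}u\xi^T,\qquad r_\delta=\eta\,\xi^T+\tau\mu\,u^T+\tau\delta^2\,\xi^TB .$$
Put $Q_{\theta,\delta}(\eta)=\det\mathcal O(B,r_\delta)$. By (O2),
$$
\tilde\Delta:=\det\mathcal O(\tilde H,\tilde\xi^T)=\frac{(-1)^n\mu}{\tau^n\delta^{2n+1}}\,Q_{\theta,\delta},\qquad \operatorname{rank}\mathcal O(\tilde H,\tilde\xi^T)=1+\operatorname{rank}\mathcal O(B,r_\delta).\tag{B3}
$$

The polynomial $Q_{\theta,\delta}$ has degree at most $N+n$, and it depends smoothly on $(\theta,\delta)$, including at $\delta=0$. There, with $s=\tau/\eta$,
$$r_0=\eta\,(\xi+s\mu u)^T,\qquad B=H_0+\eta H_1+s\,uu^T-\mu^{-1}u\,(\xi+s\mu u)^T .$$
So (O1) gives $Q_{\theta,0}(\eta)=\eta^nP_\theta(\eta,\tau/\eta)$. Together with (β), it also shows that $\mathcal O(B,r_0)$ has rank at least $n-1$ at $(\theta_\tau,\eta_*)$.

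By (B2), (α) and the implicit function theorem, there are parameters $\theta(\delta)$, tending to $\theta_\tau$ as $\delta\to0$, such that
$$Q_{\theta(\delta),\delta}(\eta)=\kappa(\eta-\eta_*)^{N+n}.$$
For small $\delta>0$ we check (a)–(c), with the origin of $\eta$ moved to $\eta_*$.

Property (a) follows from (B3).

For (b), the rank of $\mathcal O(\tilde H(\eta_*),\tilde\xi^T)$ is at least $n$, by (B3) and semicontinuity. It equals $n$ because the determinant vanishes. Moreover, expanding along the last row and column shows that, coefficientwise as $\delta\to0$,
$$\tau\delta^2\det\big(x-\tilde H(\eta_*)\big)\longrightarrow\eta_*\det(x-\hat H).$$
So $n$ eigenvalues of $\tilde H(\eta_*)$ converge to the distinct eigenvalues of $\hat H$, and the last escapes to infinity. The spectrum is therefore simple.

For (c), let $\mathcal V$ be the range of the differential of the map from $(n+1)$-dimensional triples to $\tilde\Delta$. Rescaling $\tilde\xi$ shows that $Q\in\mathcal V$. Varying $\theta$ in (B3) shows that $\mu\,dQ+Q\,d\mu\in\mathcal V$. Hence $\mathcal V$ contains the range of $\partial_\theta Q$, which is the whole space by (α) and continuity.

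Finally, translating $\eta$ by $\eta_*$ acts by linear isomorphisms on triples and on polynomials. It therefore produces an extremal triple in dimension $n+1$. $\square$

## Appendix C. Proofs of Lemma 1, Theorem 4 and Corollaries 5 and 6

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

### C.1 Proof of Lemma 1

Here $\mathcal L_\infty=\mathcal L_0$, so $\overline\lambda=-2\max\Re\,\mathrm{Sp}(G)$. Starting from an eigenvector of $G$ that attains this maximum, the probability of no jump up to time $t$ is exactly $e^{-\overline\lambda t}$. This gives $\beta\ge1/\overline\lambda$. It also gives the last assertion, since $T_I(k)\ge T_I(1)$.

Let $Hv=Ev$ and $M=-G-iE=i(H-E)+K/2$. The eigenvalues of $M$ have real part at least $\overline\lambda/2$, and $M+M^*=K$. Hence
$$\|M^{-1}K^{1/2}\|_2^2=2\,\Re\operatorname{tr}M^{-1}\le4d/\overline\lambda .$$
Since $Mv=Kv/2$, the matrix $M^{-1}K^{1/2}$ maps $K^{1/2}v$ to $2v$. The left side is therefore at least $4/\langle v,Kv\rangle$. $\square$

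### C.2 Proof of Theorem 4

A subspace invariant under $G$ and $L$ is invariant under the self-adjoint matrices $H$ and $|\xi\rangle\langle\xi|$, and so is its orthogonal complement. One of the two contains $\xi$, which is cyclic for $\eta>0$. So $\mathcal L$ is irreducible.

Item 1 follows from Theorem 2 and from Lemma 1 applied to $v(\eta)$.

After each jump the state is $\varsigma=|\xi\rangle\langle\xi|$. Under $\mathbb P_\varsigma$ the waiting times are therefore independent copies of $T=T_I(1)$. Put $S(t)=\operatorname{tr}(e^{tG^*}e^{tG})$. Since $G+G^*=-w\varsigma$, we have $S'(t)=-w\,\mathbb P_\varsigma(T>t)$. Integrating gives
$$\mathbb E_\varsigma[T]=\frac dw,\qquad \mathbb E_\varsigma[T^2]=\frac2w\operatorname{tr}\big(-\mathcal L_0^{-1}(\mathbf 1)\big).$$
The first identity is the quantised mean of [10]. The trace in the second lies between $\beta$ and $d\beta$, so item 2 follows from item 1.

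The first part of item 3 follows from Lemma 1 and item 1. For the second part, note that
$$w\int_t^\infty\mathbb P_\varsigma(T>s)\,ds=S(t)\ge e^{-\overline\lambda t},$$
so $\mathbb E_\varsigma[e^{uT}]=\infty$ for $u>\overline\lambda$. By Cramér's theorem and Jensen's inequality, the rate function at $\langle t_I\rangle+\gamma$ is
$$\sup_{u\le\overline\lambda}\big\{u(\langle t_I\rangle+\gamma)-\log\mathbb E_\varsigma[e^{uT}]\big\}\le\overline\lambda\gamma.\qquad\square$$

### C.3 Proof of Corollary 5

Write $\Lambda=-\mathcal L_\infty^{-1}$, which is a positive map. The variance formula of [1, Lemma 18] gives
$$\frac{\operatorname{var}_\varsigma(T_{\mathfrak A}(k))}k=\langle t_{\mathfrak A}\rangle^2+2\operatorname{tr}(\varsigma\Lambda(X))+O(1/k),$$
where $X$ is determined by $X-\Psi(X)=\Lambda(\mathbf 1)-\langle t_{\mathfrak A}\rangle\mathbf 1$ and $\operatorname{tr}(\varsigma X)=0$.

Put $Y=X/\langle t_{\mathfrak A}\rangle$. The positive functional $\operatorname{tr}(\varsigma\Lambda(\cdot))$ has norm $\langle t_{\mathfrak A}\rangle$, and $\operatorname{tr}(\varsigma Y)=0$. So for every scalar $\alpha$,
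$$F_{\mathfrak A}\le1+2\|Y\|_\infty\le1+4\|Y-\alpha\mathbf 1\|_\infty.\tag{C1}$$
Applying $\mathcal L_\infty$ to the equation for $X$ gives $\mathcal L(Y)=K-\langle t_{\mathfrak A}\rangle^{-1}\mathbf 1$. Averaging in $\hat\sigma$ shows that $\langle t_{\mathfrak A}\rangle^{-1}=\operatorname{tr}(\hat\sigma K)$. Hence $\|\mathcal L(Y)\|_\infty\le\|K\|_\infty$.

For a reset process, choose $j\in\mathfrak A$ with the largest $w_j$, so that $\|K\|_\infty\le Cw_j$. Let the unit vector $y$ span the range of $L_j$, and take $\alpha=\langle y,Yy\rangle$. Then $\mathcal J_{\{j\}}(Y-\alpha\mathbf 1)=0$, and so
$$(\mathcal L-\mathcal J_{\{j\}})(Y-\alpha\mathbf 1)=\mathcal L(Y).$$
Theorem 2 for the set $\{j\}$ now gives
$$\|Y-\alpha\mathbf 1\|_\infty\le Cw_j^{-1}\eta^{-d(d-1)}\|K\|_\infty\le C\eta^{-d(d-1)}.$$
By (C1) this proves the upper bound, and Theorem 4 shows that it is attained.

In general, irreducibility makes $\mathcal L$ invertible on $M_d(\mathbb C)/\mathbb C\mathbf 1$. Its determinant there is a nonzero polynomial in $\eta$ of degree at most $d^2-1$. Cramer's rule and (C1) give the last assertion. $\square$

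### C.4 Proof of Corollary 6

As in C.2, $\mathcal L$ is irreducible. We have $\Phi=\mathcal R\mathcal P$, where
$$\mathcal R=-\mathcal L_0^{-1}=(\mathrm{id}-i[H,\cdot])^{-1},\qquad \mathcal P(x)=L_1xL_1+L_2xL_2.$$
Both maps are unital and trace preserving, so $\mathbf 1/d$ is invariant. It is the only invariant state, because the fixed points of $\Phi$ form $\ker\mathcal L=\mathbb C\mathbf 1$.

The KMS norm is thus proportional to $\|\cdot\|_2$. In this norm $\mathcal P$ is an orthogonal projection, $c_q=\|\mathcal R\|=1$, and $1-\varepsilon$ is the norm of $\Phi$ on traceless matrices.

Let $x=|v(\eta)\rangle\langle v(\eta)|-\mathbf 1/d$ and $p=|\langle\xi,v(\eta)\rangle|^2$. Since $x$ commutes with $H$,
$$\operatorname{tr}(x\Phi(x))=\|\mathcal P(x)\|_2^2=\|x\|_2^2-2p(1-p).$$
As $\|x\|_2^2\ge1/2$, we obtain $\varepsilon\le4p\le C\eta^{d(d-1)}$.

Conversely, let $x$ be any traceless matrix and put $y=\mathcal P(x)$. Since $\|H\|$ is bounded, diagonalising $[H,\cdot]$ gives
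$$\|x\|_2^2-\|\Phi(x)\|_2^2\ge\|x-y\|_2^2+c\,\|[H,y]\|_2^2 .$$
We have $y\xi=\alpha\xi$ for some $\alpha$, so $(y-\alpha\mathbf 1)H^j\xi=[y,H^j]\xi$. By Theorem 3, the least singular value of $[\xi,\dots,H^{d-1}\xi]$ is at least $c\eta^{N_d}$. Since $y$ is traceless,
$$\|y\|_2\le\|y-\alpha\mathbf 1\|_2\le C\eta^{-N_d}\|[H,y]\|_2 .$$
Therefore $\|x\|_2^2-\|\Phi(x)\|_2^2\ge c\,\eta^{2N_d}\|x\|_2^2$, which gives $\varepsilon\ge c\,\eta^{d(d-1)}$. $\square$

## Appendix D. Proof of Theorem 7

**The distance $\tilde k$.** The edges $\{2j-1,2j\}$ and $\{f_j,g_j\}$ form the unique perfect matching of the tree, so $H$ is invertible. Let $\mathcal Z_l$ be the span of the vectors $H^j|f_n\rangle$ with $|j|\le l$, over all combs. With the convention $|f_{n+1}\rangle=0$,
$$|g_j\rangle=H^{-1}|f_j\rangle,\qquad|f_{j-1}\rangle=(H-H^{-1})|f_j\rangle-|f_{j+1}\rangle .$$
So all comb sites and all roots lie in $\mathcal Z_n$.

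Along the path, $|x+1\rangle$ is a linear combination of $H|x\rangle$, comb sites, and $|x-1\rangle$ if $x>1$. Starting from the roots, we obtain $|2nj+i\rangle\in\mathcal Z_{n+i-1}$ for $0\le j<m$ and $1\le i\le2n$. Thus $\mathcal Z_{3n-1}=\mathbb C^d$. Multiplying by $H^{3n-1}$ shows that the vectors $H^j|f_n\rangle$ with $0\le j\le6n-2$ span $\mathbb C^d$.

Since $G=-iH-K/2$ and the rows of $K$ lie in $\mathcal W_0$, the space $\mathcal W_l$ is spanned by the rows $\langle f_n|H^j$ with $0\le j\le l$. Hence $\tilde k\le6n$. There are $2m-1$ combs, so also $\tilde k\ge d/(2m-1)\ge3n$. Finally, $2mn^2\ge nd/3\ge\tilde kd/18$.

**Irreducibility.** As in C.2, a common invariant subspace and its orthogonal complement are both invariant under $H$, and each detector vector $|f_n\rangle$ lies in one of them. If two detectors $f_n,f_n'$ are at distance $l$ in the tree, then $\langle f_n'|H^l|f_n\rangle>0$. So all detectors lie in the same one of the two subspaces. By the spanning property above, that subspace is $\mathbb C^d$.

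**A small eigenvalue.** Set $\psi(2j-1)=(-\eta)^{j-1}$ for $1\le j\le nm$. On each comb with an odd root set $\psi(g_1)=-\psi(f_0)$, and set $\psi=0$ at all other sites. Then $H\psi$ vanishes except at site $2nm$, where it has modulus $\eta^{nm}$. Since $\|\psi\|\ge1$, $H$ has an eigenvalue $E$ with $0<|E|\le\eta^{nm}\le1/3$. Let $v$ be a corresponding unit eigenvector.

**Attenuation along the combs.** Eliminating $v(g_j)=v(f_j)/E$ from the eigenvalue equation gives
$$(1-E^2)\,|v(f_j)|\le|E|\,\big(|v(f_{j-1})|+|v(f_{j+1})|\big),\qquad v(f_{n+1}):=0.$$
If $|v(f_{j+1})|\le2|E||v(f_j)|$, then $(1-3E^2)|v(f_j)|\le|E||v(f_{j-1})|$, and so $|v(f_j)|\le2|E||v(f_{j-1})|$. Downward induction yields $|v(f_n)|\le(2|E|)^n|v(f_0)|$. The roots are distinct, so summing over the combs gives
$$\langle v,Kv\rangle\le(2|E|)^{2n}\le4^n\eta^{2mn^2}.$$
Lemma 1 completes the proof. $\square$
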